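# A Short Proof that the Adaptive Sample Size Trust-Region Method Reaches the Full Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohr and Stein (2019) proved that their adaptive sample size trust-region method for finite-sum minimization uses the entire data set after finitely many iterations. We give a shorter, self-contained proof, valid for every choice of samples and every sample size rule that the method allows. It dispenses with the usual theorem that all sufficiently short steps are accepted. Instead, one chain of inequalities shows that a lower bound on the trust-region radius reproduces itself after a rejected step. The proof uses no second derivatives and gives an explicit iteration bound.

## 1 Introduction

Fitting a model to a large data set usually means minimizing an average of many functions, one for each data point. Small samples of these functions make the iterations of an optimization method cheap, but they may describe the objective poorly. The ASTR method of Mohr and Stein (2019) takes trust-region steps on samples, and enlarges the sample when the progress on the true objective is too small compared with the progress on the samples. Otherwise the sample may shrink, even to a single point. It is therefore not obvious that the full data set is ever reached. That it always is reached is the main theorem of their paper (Theorem 4.8 there).

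The original proof rests on three auxiliary theorems. The first gives a length below which every step is accepted. The second uses this threshold, through two nested first-failure arguments, to bound the radii passed between inner iterations. The third transfers the bound to the radius of the accepted subproblem and deduces a gap in the predicted improvement. A subsequence argument then finishes the proof.

The observation behind this note is that the acceptance threshold is unnecessary. If the radius is at least $\underline\delta$, the model predicts a decrease of at least a constant times $\underline\delta$. A rejection requires a model error of the same order. Since this error is at most quadratic in the step, the rejected step has length at least a constant times $\sqrt{\underline\delta}$, and so has the next radius. For small $\underline\delta$, this exceeds $\underline\delta$. One induction thus yields the radius bound, the termination of the backtracking loop and a fixed decrease for each accepted step. The theorem then follows by counting.

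Section 2 discusses earlier arguments and Section 3 states the method. The proof is in Section 4. Section 5 specializes the iteration bound to the sample size rule used in practice, and Section 6 concludes.

## 2 Related Literature

The analysis of trust-region methods through a sufficient decrease of the model goes back to Powell (see Powell 1975). The standard treatment first proves an acceptance threshold and then a lower bound on the radius (Conn et al. 2000, Theorems 6.4.2 and 6.4.3). Mohr and Stein (2019, Theorems 4.5 and 4.6) adapt this pair of results to ASTR. Theirs is the only earlier proof of the full-sample theorem for ASTR that we know.

Other recent analyses also pass through the threshold. Gonçalves and Grapiglia (2025, Lemmas 3.3 and 3.4) use it for a subsampled method. The concise analysis of Curtis et al. (2018, Lemma 2.4), for a different radius rule, is an induction that distinguishes values below and above the threshold. The closest statement to our key inequality is that of Rieussec and Bastin (2026, Theorem 2.2 and Corollary 2.3), who bound the length of a rejected step from below by contraposition of the threshold theorem. Attainment of the full sample has also been proved for a different method, based on inexact restoration, by Bellavia et al. (2019).

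We keep the overall plan of Mohr and Stein: a radius bound gives a fixed decrease, which can occur only finitely often. The model error estimate (4.1) below is standard, as is counting iterations in blocks (e.g., Curtis et al. 2018, Theorem 2.9). Our contribution is the induction step (4.4), in which the induction hypothesis replaces the threshold theorem. No result from the works above is used in the proofs.

## 3 The ASTR-Algorithm

The problem is

$$
\min_{x\in\mathbb R^N}\ F(x):=\frac1n\sum_{i=1}^n f_i(x).
$$

For a nonempty set $S\subseteq\{1,\dots,n\}$, put $F_S:=\frac1{|S|}\sum_{i\in S}f_i$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.

The method starts from a point $x^0$, a sample size $s^0\in\{1,\dots,n\}$ and a radius $\delta^0>0$. Its parameters are a positive integer $\widehat R$ and numbers $\theta,\varepsilon>0$, $\eta_1,\eta_2\in(0,1)$ and $0<\gamma_1<1<\gamma_2$. All choices left open below are arbitrary.

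### 3.1 Algorithm 1 - Outer Iterations

Iteration $\nu=0,1,\dots$ picks $R^\nu\in\{1,\dots,\widehat R\}$ and obtains from Algorithm 2 a candidate $\widehat x^\nu$, a number $b^\nu$ and the next radius $\delta^{\nu+1}$.

If $s^\nu=n$, then $x^{\nu+1}=\widehat x^\nu$ and $s^{\nu+1}=n$. If $s^\nu<n$, the updates are as follows.

1. Let $a^\nu=F(x^\nu)-F(\widehat x^\nu)$. Put $x^{\nu+1}=\widehat x^\nu$ if $a^\nu\ge0$, and $x^{\nu+1}=x^\nu$ otherwise.
2. Put $\tau^\nu=a^\nu/b^\nu$ if $b^\nu>0$, and $\tau^\nu=0$ otherwise.
3. Pick $s^{\nu+1}\in\{s^\nu+1,\dots,n\}$ if $\tau^\nu<\theta$, and $s^{\nu+1}\in\{1,\dots,s^\nu\}$ otherwise.

### 3.2 Algorithm 2 - Inner Iterations

Start from $x^{\nu,0}=x^\nu$ and $\delta^{\nu,0}=\delta^\nu$. For $k=0,\dots,R^\nu-1$, pick a sample $S^{\nu,k}$ of size $s^\nu$, and write $F^{\nu,k}=F_{S^{\nu,k}}$ and $g^{\nu,k}=\nabla F^{\nu,k}(x^{\nu,k})$.

If $\|g^{\nu,k}\|<\varepsilon$, the point and the radius stay unchanged. Otherwise Algorithm 3 supplies $x^{\nu,k+1}$ and $\delta^{\nu,k+1}$. In both cases let

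$$
b^{\nu,k}=F^{\nu,k}(x^{\nu,k})-F^{\nu,k}(x^{\nu,k+1}).
$$

The outputs are

$$
\widehat x^\nu=x^{\nu,R^\nu},\qquad b^\nu=\frac1{R^\nu}\sum_{k=0}^{R^\nu-1}b^{\nu,k},\qquad \delta^{\nu+1}=\delta^{\nu,R^\nu}.
$$

### 3.3 Algorithm 3 - Trust-Region Step

A curvature matrix $A^{\nu,k}$ defines the model

$$
m^{\nu,k}(d)=F^{\nu,k}(x^{\nu,k})+\langle g^{\nu,k},d\rangle+\tfrac12d^\top A^{\nu,k}d.
$$

Put $\Delta_0=\delta^{\nu,k}$. *Trial* $r=0,1,\dots$ computes an approximate minimizer $d^r$ of the model with $\|d^r\|\le\Delta_r$, together with

$$
p_r=m^{\nu,k}(0)-m^{\nu,k}(d^r),\qquad
\rho_r=\frac{F^{\nu,k}(x^{\nu,k})-F^{\nu,k}(x^{\nu,k}+d^r)}{p_r}.
$$

- If $\rho_r<\eta_1$, the step is *rejected*, and the next trial uses $\Delta_{r+1}=\gamma_1\|d^r\|$.
- If $\rho_r\ge\eta_1$, the step is *accepted*, and the algorithm returns $x^{\nu,k+1}=x^{\nu,k}+d^r$. The new radius $\delta^{\nu,k+1}$ is $\gamma_2\Delta_r$ if $\rho_r\ge\eta_2$ and $\|d^r\|=\Delta_r$, and is $\Delta_r$ otherwise.

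The printed pseudocode of Mohr and Stein has two misprints: the sign of the numerator of the ratio and the exit condition of the loop are both reversed. The version above is the one that they describe in words and analyze in their proofs.

## 4 Theoretical Analysis

The argument is deterministic. If the samples are random, it applies to every realization.

### 4.1 Assumptions

**A1.** $F\ge\kappa_1$ on $\mathbb R^N$ for some $\kappa_1\in\mathbb R$.

**A2.** Each $f_i$ is differentiable with a Lipschitz continuous gradient. We denote by $\kappa_2>0$ a common Lipschitz constant of these $n$ gradients.

**A3.** For some $\kappa_3>0$, all curvature matrices satisfy $\|A^{\nu,k}\|\le\kappa_3$.

**A4.** For some $\kappa_4\in(0,1)$, every trial satisfies

$$
p_r\ge\kappa_4\|g^{\nu,k}\|\min\Big(\frac{\|g^{\nu,k}\|}{1+\|A^{\nu,k}\|},\,\Delta_r\Big).
$$

These are the assumptions of Mohr and Stein, except that they also require the $f_i$ to be twice continuously differentiable.

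Let $L:=1+\kappa_2+\kappa_3$. Each $\nabla F_S$ is $\kappa_2$-Lipschitz by A2. Together with A3, this gives for every $d$

$$
\begin{aligned}
F^{\nu,k}(x^{\nu,k}+d)-m^{\nu,k}(d)
&=\int_0^1\big\langle\nabla F^{\nu,k}(x^{\nu,k}+td)-g^{\nu,k},d\big\rangle\,dt-\tfrac12d^\top A^{\nu,k}d\\
&\le L\|d\|^2.
\end{aligned}
\tag{4.1}
$$

### 4.2 Theoretical Results

Define the positive constants

$$
\underline\delta:=\min\Big(\delta^0,\ \frac{\gamma_1^2(1-\eta_1)\kappa_4\varepsilon}{L}\Big),
\qquad
\beta:=\eta_1\kappa_4\varepsilon\underline\delta.
\tag{4.2}
$$

**Theorem 4.1.** *Under A2–A4, every call of Algorithm 3 terminates and yields $b^{\nu,k}\ge\beta$.*

**Proof.** We show by induction over the trials of the whole run, in the order in which they are made, that the radius never falls below $\underline\delta$. This holds at the start, and only trials change the radius.

Consider a trial with $\Delta_r\ge\underline\delta$. Since also $\|g^{\nu,k}\|/(1+\|A^{\nu,k}\|)\ge\varepsilon/L\ge\underline\delta$, A4 gives

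$$
p_r\ge\kappa_4\varepsilon\underline\delta.
\tag{4.3}
$$

If the step is accepted, the radius does not decrease, and $b^{\nu,k}=\rho_rp_r\ge\beta$. If it is rejected, then (4.1), (4.3) and (4.2) give, in this order,

$$
L\|d^r\|^2\ \ge\ F^{\nu,k}(x^{\nu,k}+d^r)-m^{\nu,k}(d^r)\ =\ (1-\rho_r)p_r\ >\ (1-\eta_1)\kappa_4\varepsilon\underline\delta\ \ge\ L\big(\underline\delta/\gamma_1\big)^2.
\tag{4.4}
$$

Hence the next radius $\gamma_1\|d^r\|$ exceeds $\underline\delta$, which completes the induction.

Within one call we now have $\underline\delta\le\Delta_r\le\gamma_1^r\Delta_0$, so the call makes only finitely many trials. $\square$

The main theorem follows, with an explicit index.

**Theorem 4.2.** *Under A1–A4, the sample size satisfies $s^\nu=n$ for every $\nu\ge\nu_0$, where*

$$
\nu_0:=nJ,\qquad J:=\Big\lfloor\frac{\widehat R\,(F(x^0)-\kappa_1)}{\theta\beta}\Big\rfloor+1.
$$

**Proof.** Consider an iteration with $s^\nu<n$ in which the sample size does not grow. Then $\tau^\nu\ge\theta>0$, so $b^\nu>0$. By Theorem 4.1, each $b^{\nu,k}$ is either zero or at least $\beta$, and thus $b^\nu\ge\beta/\widehat R$. Since $a^\nu\ge\theta b^\nu>0$, the candidate becomes the next iterate, and

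$$
F(x^\nu)-F(x^{\nu+1})=a^\nu\ge\theta\beta/\widehat R.
\tag{4.5}
$$

A sample size of $n$ is never changed again. So if the theorem fails, then $s^\nu<n$ for all $\nu\le nJ$, and $F$ does not increase in any of these iterations. The sample size cannot grow $n$ times in a row. Hence (4.5) holds at least once in each of the first $J$ blocks of $n$ iterations, and

$$
F(x^{nJ})\le F(x^0)-J\theta\beta/\widehat R<\kappa_1.
$$

This contradicts A1. $\square$

This completes the proof of the theorem of Mohr and Stein. For the subsequent full-batch phase they refer to the standard convergence theory. With the fixed threshold $\varepsilon$, Theorem 4.1 covers this phase as well.

**Corollary 4.3.** *Under A1–A4, the sequence $(x^\nu)$ is eventually constant, and its final value $x^*$ satisfies $\|\nabla F(x^*)\|<\varepsilon$.*

**Proof.** For $\nu\ge\nu_0$ we have $F^{\nu,k}=F$, so $F(x^\nu)-F(x^{\nu+1})=\sum_kb^{\nu,k}$. This sum is at least $\beta$ whenever $\|\nabla F(x^\nu)\|\ge\varepsilon$. By A1, some $\nu\ge\nu_0$ therefore has $\|\nabla F(x^\nu)\|<\varepsilon$. From then on Algorithm 2 takes no step. $\square$

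## 5 Practical Considerations

With all other data fixed, $\beta$ is proportional to $\varepsilon^2$ for small $\varepsilon$, so $\nu_0=O(n\widehat R\varepsilon^{-2})$. Mohr and Stein state no iteration bound, although one of this order can also be extracted from their constants.

The factor $n$ appears because Theorem 4.2 allows arbitrary decreases of the sample size. The rule that they recommend keeps $s^\nu$ if $\tau^\nu\ge\theta$, and otherwise replaces it by $\min(\lceil\omega s^\nu\rceil,n)$ for a fixed $\omega>1$. Under this rule the sample grows at most $\lceil\log_\omega(n/s^0)\rceil$ times. Every other iteration with $s^\nu<n$ satisfies (4.5), which by A1 happens at most $J-1$ times. The full sample is therefore reached after at most

$$
\lceil\log_\omega(n/s^0)\rceil+J-1
$$

outer iterations.

## 6 Final Remarks

The full-sample theorem for ASTR follows from one induction and one count. The acceptance threshold, the two first-failure arguments, the transfer between two kinds of radii and the extraction of a subsequence are no longer needed. The parameters $\eta_2$ and $\gamma_2$ do not appear in the proof, so the same bounds hold for every update that does not reduce the radius after an accepted step.
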